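# QUADRATURE VARIANTS OF NEWTON'S METHOD WITH INDEPENDENTLY PRESCRIBED PERRON ORDERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** At a simple root of a nonlinear system, Newton's method has order at least two, and a variant built on a quadrature rule exact for linear polynomials has order at least three. We show that these bounds imply no ranking of the methods. Take finitely many distinct rules of this kind, with nodes in $[0,1]$, and any Perron numbers $p_0>2$ and $p_1,\dots,p_r>3$. We construct a polynomial system, in sufficiently many unknowns, on which Newton's method has exact order $p_0$ and the $j$th variant has exact order $p_j$, for almost every starting point near the root. For the closed and open Simpson variants we find all triples of Perron numbers that occur: $p_0\ge2$, and either $p_1=p_2=3$ or $p_1,p_2>3$. If the second derivative vanishes at the root, the conditions are $p_0\ge3$ and $p_1,p_2\ge5$.

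AMS Mathematics Subject Classification: 65H10, 65D32, 32H50.

Key words and phrases: Nonlinear systems, Newton's method, quadrature formulas, exact order of convergence, Perron numbers.

## 1. Introduction

Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$ be analytic, and let $\alpha$ be a solution of
$$F(X)=0 \tag{1}$$
which is simple, that is, $F'(\alpha)$ is nonsingular. A common way to accelerate Newton's method is to replace the Jacobian by a quadrature average along the Newton step. Weerakoon and Fernando [13] did this with the trapezoidal rule. Frontini and Sormani [6] obtained order at least three for systems from any interpolatory rule exact for linear polynomials. Cordero and Torregrosa [3] proposed the closed and open Simpson variants. Noor and Waseem [10] proved that both have order at least three without the condition
$$F''(\alpha)=0, \tag{2}$$
and remarked that (2) raises the orders of Newton's method and the two variants to three, five and five. Bounds under the vanishing of more derivatives are given in [4].

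These results bound each order from below and leave open how the actual orders are related. In every experiment of [10], the two variants have equal computational orders, larger than that of Newton's method. One might therefore hope for a comparison theorem: that a variant is never slower than Newton's method, or that a more accurate rule never gives a slower method.

In this paper we show that both statements fail, and by any margin. A *Perron number* is a real algebraic integer $p>1$ whose other conjugates have modulus less than $p$. These numbers include all integers greater than one and are dense in $(1,\infty)$ [9]. Theorem 3.2 shows that the orders of Newton's method and of finitely many variants can be prescribed independently, on one polynomial system, among the Perron numbers strictly above the known bounds. For the three methods of [10], Theorem 3.3 also settles the boundary values. Among Perron numbers, just one relation holds besides the known bounds: one Simpson variant has order exactly three if and only if the other does. The systems are specially constructed, and their size depends on the rules and the orders.

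Non-integer orders of a single iteration are well known. Spectral radii of nonnegative matrices bound the orders of simultaneous root-finders [1]. Favre and Jonsson [5] proved that the attraction rate of a dominant superattracting germ in two variables is a quadratic integer. Our subject is the relation between different iterations derived from the same $F$. We borrow the plurisubharmonic limit used in [5,7], Lind's idea of lattice points in an invariant cone [9], and Poincaré's method of removing Taylor terms degree by degree. The main new step is a system on which one method has a chosen order while all the others are as fast as we wish.

## 2. Iterative methods

A *rule* is a functional $Q(f)=\sum_j\omega_jf(t_j)$ with finitely many nodes $t_j\in[0,1]$ and real coefficients $\omega_j$ of sum one. It has *precision at least $m$* if it equals $\int_0^1f$ for all polynomials $f$ of degree at most $m$.

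**Algorithm 2.1.** Starting from $X_0$, put $X_{k+1}=N(X_k)$, where
$$N(X)=X-F'(X)^{-1}F(X).$$

**Algorithm 2.2 [6].** Starting from $X_0$, put $X_{k+1}=G_Q(X_k)$, where
$$G_Q(X)=X-\Big[\sum_j\omega_jF'(Y_j)\Big]^{-1}F(X),\qquad Y_j=(1-t_j)X+t_jN(X). \tag{3}$$

Newton's method (NM) is the case $Q_N(f)=f(0)$. The methods CT1 and CT2 of [3,10] correspond to
$$Q_C(f)=\tfrac16\big[f(0)+4f(\tfrac12)+f(1)\big],\qquad Q_O(f)=\tfrac13\big[2f(\tfrac14)-f(\tfrac12)+2f(\tfrac34)\big].$$
Both rules have precision three.

Throughout, $\|\cdot\|$ is the maximum norm. A method has **exact order** $p>1$ at $\alpha$ if, for Lebesgue almost every $X_0$ near $\alpha$,
$$\lim_{k\to\infty}p^{-k}\ln\|X_k-\alpha\|\quad\text{exists and lies in }(-\infty,0). \tag{4}$$
See [2] for other notions of order. If (4) holds, then $\ln\|X_{k+1}-X_k\|=\ln\|X_k-\alpha\|+o(1)$. Hence the computational order used in [10],
$$\frac{\ln(\|X_{k+1}-X_k\|/\|X_k-X_{k-1}\|)}{\ln(\|X_k-X_{k-1}\|/\|X_{k-1}-X_{k-2}\|)},$$
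tends to $p$.

## 3. Convergence analysis

The methods commute with translations and are unchanged when $F$ is multiplied by an invertible matrix. We therefore take $\alpha=0$ and $F(X)=X+P(X)$ with $P=O_2$. Here $O_k$ denotes a power series with no terms of degree less than $k$. We also allow $P$ to be a formal series.

Components are indexed by the unknowns, so the equation belonging to the unknown $u$ is $u+P_u=0$. We write $P^{[k]}$ for the homogeneous part of degree $k$ and $G^k$ for the $k$th iterate of $G$. A map is *nilpotent* if one of its iterates is zero.

For $G=G_Q$ and $A=\sum_j\omega_jP'(Y_j)$, equation (3) becomes
$$G+AG=AX-P, \tag{5}$$
so that
$$G=\sum_{m\ge0}(-A)^m(AX-P). \tag{6}$$
In particular, $G=O_2$. For $k\ge2$, put
$$\mu_k(Q)=k\,Q\big((1-t)^{k-1}\big)-1.$$
Then $\mu_k(Q_N)=k-1$, and $\mu_k(Q)=0$ if $Q$ has precision at least $k-1$. The classical error formulas of the two Simpson rules give
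$$\mu_k(Q_C)>0>\mu_k(Q_O)\quad(k\ge5),\qquad \mu_5(Q_C)=\tfrac1{24},\quad\mu_5(Q_O)=-\tfrac7{192}. \tag{7}$$

**Lemma 1.** *For every rule, $\mu_k\ne0$ for large $k$. If $Q\ne Q'$ and $\rho_k=\mu_k(Q)/\mu_k(Q')$, then $\rho_{k+1}/\rho_k\to1$, and $\rho_{2k}\ne\rho_k^2$ for infinitely many $k$.*

*Proof.* If $\omega$ is the coefficient of the node $0$, possibly zero, then $\mu_k=k\omega-1+o(1)$. Thus $\mu_k\neq0$ for large $k$, $\rho_{k+1}/\rho_k\to1$ and $|\rho_k|^{1/k}\to1$.

Suppose that $\rho_{2k}=\rho_k^2$ for all large $k$. Then $\rho_{2^ik}=\rho_k^{2^i}$ for all $i$, which forces $|\rho_k|=1$ and $\rho_{2k}=1$. So $Q-Q'$ annihilates $(1-t)^{2k-1}$ for all large $k$. By Vandermonde's determinant, the two rules have the same coefficient at every node $t<1$. Their coefficients sum to one, so $Q=Q'$. □

We shall assign positive weights $w(u)$ to the unknowns. The weight of a monomial is the sum of the weights of its factors, and $v(\varphi)$ is the least weight of a monomial in the series $\varphi$.

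**Lemma 2.** *Let $Q$ be any rule and $G=G_Q$.*

(a) *Adding $H+O_{k+1}$ to $P$, with $H$ homogeneous of degree $k\ge2$, adds $\mu_kH+O_{k+1}$ to $G$.*

(b) *If $w(u)<v(P_u)<\infty$ for all $u$, then*
$$G_u=\sum_k\mu_kP_u^{[k]}+(\text{terms of weight}>v(P_u)).$$
*In particular, $v(G_u)\ge v(P_u)$.*

*Proof.* We prove each part first for $Q_N$, where $Y_j=X$. The result for $N$ then supplies the estimates on $Y_j$ needed for a general rule.

(a) Mark the new objects by a tilde. Since $\tilde Y_j=Y_j+O_k$ and $Y_j=(1-t_j)X+O_2$, we have $\tilde A-A=\sum_j\omega_jH'((1-t_j)X)+O_k$. By (5) and Euler's identity,
$$(I+\tilde A)(\tilde G-G)=(\tilde A-A)(X-G)-(\tilde P-P)=\mu_kH+O_{k+1}.$$

(b) Let $\delta=\min_u(v(P_u)-w(u))>0$. If $v(Y_u)\ge w(u)$ and $v(Z_u)\ge w(u)+\gamma$ for all $u$, then $v((P'(Y)Z)_u)\ge v(P_u)+\gamma$. Hence, in component $u$ of (6), the term $m=0$ has weight at least $v(P_u)$, and all other terms have weight at least $v(P_u)+\delta$. Replacing $Y_j$ by $(1-t_j)X$ in the term $m=0$ also changes only terms of weight at least $v(P_u)+\delta$. By Euler's identity, what remains is $\sum_k\mu_kP_u^{[k]}$. □

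Let $H(X)=B(X,\dots,X)$, with $B$ symmetric and $d$-linear, and let $Q$ have precision at least $d-1$. The beta integral gives
$$\sum_j\omega_jH'(Y_j)X-H(X)=\sum_{i=1}^{d-1}B(\underbrace{X,\dots,X}_{d-i},\underbrace{N,\dots,N}_{i}). \tag{8}$$
The term $i=1$ equals $\frac1dH'(X)N$. We can now state the known bounds in the form we need.

**Theorem 3.1** (cf. [4,6,10]). *Let $P=O_d$ with $d\ge2$, and let $Q$ have precision at least $2d-3$. Then $N=(d-1)P^{[d]}+O_{d+1}$ and*
$$G_Q=\mu_{2d-1}P^{[2d-1]}+\frac{d-1}{d}\,(P^{[d]})'P^{[d]}+O_{2d}. \tag{9}$$

*Proof.* The formula for $N$ follows from (5). Expanding in powers of $N$ and using (8), we get $AX-P=\sum_k\mu_kP^{[k]}+\frac1d(P^{[d]})'N+O_{2d}$. Since $\mu_k=0$ for $k\le2d-2$, equation (6) gives (9). □

**Remark 3.1.** For $n=1$, Lemma 2(b) shows that $G_Q$ vanishes to at least the same order as $N$. Thus a variant can have lower order than Newton's method only on systems.

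The next two lemmas identify exact orders. We use two standard facts [8,11]. First, a decreasing limit of plurisubharmonic functions on a polydisc is plurisubharmonic or identically $-\infty$. Second, a plurisubharmonic function $\not\equiv-\infty$ on a polydisc centred at $0$ is finite at almost every real point. For $n=1$ this holds because polar sets have zero length, and the general case follows by induction and Fubini's theorem.

**Lemma 3.** *Let $G$ be real analytic near $0$, let $p>1$, and let the least weight be $1$. Suppose that*
$$G_u=L_u+(\text{terms of weight}>p\,w(u)), \tag{10}$$
*where every monomial of $L_u$ has weight $p\,w(u)$; the case $L_u=0$ is allowed. Assume that*

(i) *$\sup_K\|L^k\|\ge\exp(-Cp^k)$ for all $k$, for some bounded $K\subset\mathbb C^n$ and some $C$;*

(ii) *for some $m\ge0$, every monomial of $L^m$ contains an unknown of weight $1$.*

*Then $G$ has exact order $p$.*

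*Proof.* Put $|X|=\max_u|u|^{1/w(u)}$ and $\bar w=\max_uw(u)$. Near $0\in\mathbb C^n$ we have $\|X\|\le|X|$, and a convergent series $\varphi$ is $O(|X|^{v(\varphi)})$. Thus $|G(X)|=O(|X|^p)$. For a suitable constant $c$, the function $\psi=\ln|X|+c$ is therefore negative and satisfies $\psi\circ G\le p\psi$ on a small polydisc $\{|X|<\varepsilon\}$, which $G$ maps into itself. The functions $p^{-k}\psi\circ G^k$ decrease to a limit $\psi_\infty<0$.

By induction, $(G^k)_u$ is $(L^k)_u$ plus terms of weight greater than $p^kw(u)$. So $L^k$ consists of Taylor terms of $G^k$, all of degree at most $\bar wp^k$.

Suppose that $\psi_\infty\equiv-\infty$. By Dini's theorem, $\|G^k\|\le\exp(-a_kp^k)$ on a fixed compact polydisc, with $a_k\to\infty$. Cauchy's estimates then give $\sup_K\|L^k\|\le\exp((C'-a_k)p^k)$, contrary to (i). Hence, for almost every real $X_0$ near $0$,
$$p^{-k}\ln|X_k|\to\psi_\infty(X_0)\in(-\infty,0). \tag{11}$$

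It remains to replace $|X_k|$ by $\|X_k\|$. By (ii), there is $\delta>0$ such that
$$|(G^m)_u(X)|\le C''\tau(X)\,|X|^{p^mw(u)},\qquad \tau(X)=\max\big(\|X\|/|X|,\ |X|^\delta\big)\le1.$$
Thus $|X_{k+m}|=O\big(\tau(X_k)^{1/\bar w}|X_k|^{p^m}\big)$, and (11) forces $p^{-k}\ln\tau(X_k)\to0$. Since $p^{-k}\ln|X_k|^\delta$ has a negative limit, $\tau(X_k)=\|X_k\|/|X_k|$ for large $k$. Now (4) follows from (11). □

**Remark 3.2.** Condition (i) holds in the following situation. On a nonempty $L$-invariant set, certain unknowns never vanish, and their components of $L$ equal nonzero constants times monomials of weight $p\,w(u)$ in these unknowns. Indeed, along an orbit in this set, the maximum $m_k$ of $|\ln|u||/w(u)$ over these unknowns satisfies $m_{k+1}\le pm_k+C$.

**Lemma 4.** *Let $G=L+O_{e+1}$ be real analytic, with $L$ homogeneous of degree $e\ge2$ or zero. Then $G$ has exact order $e$ if and only if $L$ is not nilpotent.*

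*Proof.* If $L^m=0$, then $G^m=O_{e^m+1}$, so $e^{-k}\ln\|X_k\|\to-\infty$ for all small $X_0$.

For the converse we use Sadullaev's theorem [12]. If $K,K'$ are compact subsets of an irreducible algebraic set $Z\subset\mathbb C^n$, and $K$ has interior points in $Z$, then there is $C\ge1$ with $\max_{K'}|\varphi|\le C^{\deg\varphi}\max_K|\varphi|$ for all polynomials $\varphi$.

Let $L$ not be nilpotent. The Zariski closures of the sets $L^k(\mathbb C^n)$ are irreducible and decreasing, so they equal a fixed $Z$ for $k\ge m$. Let $\Delta$ be the closed unit polydisc and $M_k=\max_\Delta\|L^k\|>0$. The map $L^{m+1}:\mathbb C^n\to Z$ is generically a submersion, so $L^{m+1}(\Delta)$ has interior points in $Z$.

Apply the theorem to $K=L^{m+1}(\Delta)$, $K'=L^m(\Delta)$ and the components of $L^k$. This gives $M_{k+m}\le C^{e^k}M_{k+m+1}$, and hence $M_k\ge\exp(-C'e^k)$. Lemma 3 applies with all weights equal to one. □

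We next prescribe different components for different methods. For a set $S$ of unknowns, $(S)$ denotes the ideal that it generates.

**Lemma 5.** *Let $P^0=O_2$ be a polynomial map and $\kappa\ge2$. For each $u$ in a set $J$ of unknowns, choose a rule $Q^u$ and a polynomial $T_u$. Assume that $\mu_k(Q^u)\ne0$ for $k\ge\kappa$, and that $(G_{Q^u})_u=T_u+O_\kappa$ when $P=P^0$. Then there is a formal series $P=P^0+O_\kappa$, with $P_u=P_u^0$ for $u\notin J$, such that*
$$(G_{Q^u})_u=T_u\qquad(u\in J).$$
*It has the following properties.*

(a) *Given $S$, let $S'$ be the set of $u$ for which $P^0_u\in(S)$ and, if $u\in J$, also $T_u\in(S)$. If $S\subseteq S'$, then $P_u\in(S)$ for all $u\in S'$.*

(b) *If $w(u)<v(P_u^0)<\infty$ for all $u$, and $T_u=\sum_k\mu_k(Q^u)(P^0_u)^{[k]}$ for $u\in J$, then $v(P_u-P_u^0)>v(P_u^0)$ for all $u$.*

*Proof.* For $k=\kappa,\kappa+1,\dots$, add to each $P_u$ with $u\in J$ the degree $k$ part of $(T_u-(G_{Q^u})_u)/\mu_k(Q^u)$, computed for the current $P$. By Lemma 2(a), this removes all discrepancies of degree $k$ and creates none of lower degree. We check that each step preserves (a) and (b).

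For (a), let $V$ be the subspace on which the unknowns in $S$ vanish. Since $S\subseteq S'$, the map $P$ and the matrices $P'(Y)$ with $Y\in V$ preserve $V$. By (6), so do $N$ and every $G_Q$. For $u\in S'$, the series $P_u$ and its derivatives along $V$ vanish on $V$, so (5) gives $(G_Q)_u\in(S)$. Hence the correction lies in $(S)$.

For (b), Lemma 2(b) shows that $T_u-(G_{Q^u})_u$ has weight greater than $v(P_u^0)$ at each step. □

Fix $Q$ and consider the formal orbit $X_k=G_Q^k(X)$. Call $u$ *null* if $(X_k)_u=0$ for all large $k$. Call it *strongly null* if, in addition, $N_u(X_k)=0$ for all large $k$. For $Q_N$ the two notions coincide. If every unknown is null, then $G_Q$ is nilpotent.

**Lemma 6.** *An unknown $u$ is strongly null in each of the following cases:*

(a) *$P_u\in(S)$, where $S$ consists of strongly null unknowns;*

(b) *$P_u=c^m$, where $m\ge2$ and $c$ is a null unknown.*

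*Proof.* Evaluate component $u$ of (5) at $X_k$, with $k$ large, for both $Q_N$ and $Q$.

In case (a), the vectors $X_k$, $N(X_k)$, $G_Q(X_k)$ and $Y_j$ lie in the subspace on which $S$ vanishes. There $P_u$ and its derivatives along the subspace are zero. So $N_u(X_k)=(G_Q)_u(X_k)=0$.

In case (b), $P_u$ and $P_u'$ vanish at $X_k$, so $N_u(X_k)=0$. For $Q$, row $u$ of $A$ is zero outside column $c$, and the $c$-components of $X_k$ and $G_Q(X_k)$ vanish. So $(G_Q)_u(X_k)=0$. □

Let $\mathcal Q$ be a finite family of rules and $\mathcal C\subset\mathcal Q$. A formal series $P$ is a **$(\mathcal C,p)$-block** if

- $G_Q$ is nilpotent for every $Q\in\mathcal Q\setminus\mathcal C$, and
- when $P$ is truncated at any sufficiently high degree, every rule in $\mathcal C$ gives exact order $p$.

**Lemma 7.** *Let $\mathcal Q$ be partitioned into classes $\mathcal C_i$, each having a $(\mathcal C_i,p_i)$-block which is $O_d$. Then there is a polynomial map $F=X+O_d$ on which, for every $i$, the rules in $\mathcal C_i$ give exact order $p_i$.*

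*Proof.* Choose $m$ so that $G^m=0$ for all the nilpotent maps involved. Truncate the blocks at a large degree $R>\max_ip_i^m$, and take their direct sum in disjoint sets of unknowns. Every method acts on the blocks separately.

Let $Q\in\mathcal C_i$. On the blocks other than the $i$th, Lemma 2(a) gives $G_Q^m=O_{R+1}$. On these blocks, therefore, $p_i^{-k}\ln\|X_k\|\to-\infty$ for all small starting points. The limit (4) is thus determined by the $i$th block. □

The last lemma supplies the weights.

**Lemma 8.** *Let $p$ be a Perron number, let $e\ge2$ and $D\ge2p$ be integers, let $1<\theta<p/e$, and let $\sigma\in\mathbb Q(p)$. There is a finite set $W\subset[1,\infty)$ containing $1$ such that every $w\in W$ satisfies one of the following relations with $w',w''\in W$:*
$$pw=(e-1)w'+w'',\qquad w',w''\ge\theta w, \tag{12}$$
$$pw=\sigma+(D-1)w'+w''. \tag{13}$$

*Proof.* For $y\in\mathbb Q(p)$, let $y^*$ be the largest modulus of its images under the embeddings other than the identity, with $y^*=0$ if there are none. Then $p^*<p$.

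Given $\varepsilon>0$, choose an integer $M$ so that the lattice $\Lambda=M^{-1}\mathbb Z[p]$ contains $\sigma$ and is $\varepsilon$-dense in $\mathbb Q(p)$ for the norm $\max(|y|,y^*)$. Note that $p\Lambda\subset\Lambda$. For $y\in\Lambda$ and $m\ge2$, rounding $y/m$ gives a splitting $y=(m-1)y'+y''$ in which both parts $y',y''\in\Lambda$ are within $m\varepsilon$ of $y/m$.

For $H\ge1$, the set
$$W=\{w\in\Lambda:\ 1\le w\le pH,\ w^*\le w\}$$
is finite and contains $1$. Let $w\in W$.

If $w<H$, split $pw$ with $m=e$. Each part $\xi$ satisfies $\xi\ge pw/e-e\varepsilon$ and $\xi^*\le p^*w/e+e\varepsilon$. For small $\varepsilon$, independent of $H$, we get $\theta w\le\xi\le pw$ and $\xi^*\le\xi$. So $\xi\in W$ and (12) holds.

If $w\ge H$, split $pw-\sigma$ with $m=D$. Each part satisfies $\xi=pw/D+O(1)$ and $\xi^*\le p^*w/D+O(1)$, with constants independent of $H$. For large $H$ we get $1\le\xi\le w$ and $\xi^*\le\xi$. So $\xi\in W$ and (13) holds. □

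We now prove the independence of the orders.

**Theorem 3.2.** *Let $d\ge2$ and $r\ge1$, and let $Q_1,\dots,Q_r$ be distinct rules of precision at least $d-1$. Let*
$$p_0>d,\qquad p_1,\dots,p_r>2d-1$$
*be Perron numbers. Then, for some $n$, there is a polynomial map $F=X+O_d$ on $\mathbb R^n$ such that, at the root $0$, Newton's method has exact order $p_0$ and $G_{Q_j}$ has exact order $p_j$ for $j=1,\dots,r$.*

*Proof.* Let $\mathcal Q=\{Q_N,Q_1,\dots,Q_r\}$. Fix $Q_*\in\mathcal Q$, and let $p$ be its prescribed order. By Lemma 7, it suffices to construct a $(\{Q_*\},p)$-block which is $O_d$.

Put $e=d$ if $Q_*=Q_N$, and $e=2d-1$ otherwise. Choose $1<\theta<p/e$. If $Q_*\neq Q_N$, require also that
$$1+(d-1)\theta+(d-1)\theta^2>p. \tag{14}$$
This is possible because at $\theta=p/e$ the left side minus the right side equals $(\theta-1)((d-1)\theta-1)>0$. Choose an integer $D\ge2p$ such that $\mu_k(Q)\ne0$ for all $k\ge D$ and $Q\in\mathcal Q$.

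*Step 1. The system.* For each $Q\in\mathcal Q\setminus\{Q_*\}$ we introduce four unknowns $a_Q,b_Q,c_Q,s_Q$, whose purpose is to distinguish $Q$ from $Q_*$. We omit the subscript when $Q$ is fixed.

Put $\rho_k=\mu_k(Q_*)/\mu_k(Q)$. By Lemma 1, we can choose first $g\ge D$ and then $h\ge D$ so that
$$\gamma:=\rho_{2g}/\rho_g^2\ne1,\qquad \gamma\rho_{h+1}\ne\rho_{h+2}. \tag{15}$$
Assign the weights
$$w(a)=\frac{g-1}{p-1},\quad w(b)=2w(a),\quad w(c)=\frac{(h+2)w(a)}p,\quad w(s)=\frac{Dw(c)}p.$$
They exceed $1$ and lie in $\mathbb Q(p)$.

Apply Lemma 8 with $\sigma=\sum_Qw(s_Q)$. For each $w\in W$, fix one of the relations (12), (13), and introduce an unknown $x_w$ of weight $w$. Define its equation as follows.

- In case (13), put $P^0_{x_w}=x_{w'}^{D-1}x_{w''}\prod_Qs_Q$.
- In case (12) with $Q_*=Q_N$, put $P^0_{x_w}=x_{w'}^{d-1}x_{w''}$.
- In case (12) with $Q_*\ne Q_N$, add an unknown $z_w$, also of weight $w$, and put
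$$P^0_{x_w}=z_w\,x_{w'}^{d-2}x_{w''},\qquad P^0_{z_w}=x_{w'}^d. \tag{16}$$

For each $Q\neq Q_*$, put $P^0_s=c^D$ and
$$T_a=a\,x_1^{g-1},\qquad T_b=T_a^2,\qquad T_c=(b-a^2)a^h. \tag{17}$$
For $u=a,b,c$, let $Q^u=Q$ and $P_u^0=\sum_{k\ge D}T_u^{[k]}/\mu_k(Q)$.

Outside (16), every monomial of $P_u^0$ has weight $p\,w(u)$. In (16), $v(P^0_u)>w(u)$. Lemma 2(b) with unit weights shows that Lemma 5 applies with $\kappa=D$. We obtain a formal series $P=O_d$ for which $G_Q$ has the components (17), for each $Q\ne Q_*$. By Lemma 5(b), all terms added to $P_u^0$ have weight greater than $p\,w(u)$.

*Step 2. $G_Q$ is nilpotent for $Q\ne Q_*$.* By (17), $b_Q=a_Q^2$ after every step of $G_Q$. Hence $c_Q$ is null, and $s_Q$ is strongly null by Lemma 6(b).

Lemma 6(a) now shows that every $x_w$ of type (13) is strongly null. Since $w',w''>w$ in (12), downward induction on $w$ gives the same for all $x_w$ and $z_w$.

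Let $S$ be the set of all $x_w$ and $z_w$, and consider any one of the quadruples $a,b,c,s$. Lemma 5(a), applied to $S$, gives $P_a\in(S)$. Applied to $\{a\}$, it gives $P_b,P_c\in(a)$. Therefore $a$, then $b$ and $c$, and finally $s$ are strongly null.

*Step 3. The leading part of $G_{Q_*}$.* Truncate $P$ at any degree at least $\deg P^0$, and let $G=G_{Q_*}$. For the components outside (16), Lemma 2(b) gives (10). In these components, $L_{x_w}$ and $L_s$ are nonzero multiples of $P^0_{x_w}$ and $c^D$, and
$$L_a=\rho_gT_a,\qquad L_b=\rho_{2g}T_a^2,\qquad L_c=(\rho_{h+1}b-\rho_{h+2}a^2)a^h. \tag{18}$$

We claim that (10) also holds in the components (16), with
$$L_{x_w}=\frac{d-1}d\,x_{w'}^{2d-2}x_{w''},\qquad L_{z_w}=0. \tag{19}$$
By construction and Lemma 2(b), every unknown satisfies
$$v(N_u)\ge v(P_u)\ge(1+(d-1)\theta)\,w(u).$$
By (8), the components $x_w$ and $z_w$ of $AX-P$ are linear combinations of the monomials (16) with one or more factors $u$ replaced by $N_u$. Replacing a factor $x_{w'}$ or $x_{w''}$ raises the weight by at least $(d-1)\theta^2w$. By (14), the resulting term has weight greater than $pw$.

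The only remaining term is $\frac1dN_{z_w}x_{w'}^{d-2}x_{w''}$, in the component $x_w$. Since $N_{z_w}$ is $(d-1)x_{w'}^d$ plus terms of greater weight, it contributes (19).

To treat the terms $m\ge1$ of (6), suppose that $v(Z_u)\ge p\,w(u)$ for all $u$. Then
$$v((AZ)_u)\ge v(P_u)+(p-1)\min\{w(y):y\text{ occurs in }P_u\}>p\,w(u).$$
Outside (16), the last inequality holds because $v(P_u)=p\,w(u)$. In (16), it holds because $v(P_u)>w(u)$ and every factor has weight at least $w(u)$. Starting with $Z=AX-P$ and repeating this estimate proves the claim.

*Step 4. The exact order.* Consider the set on which all unknowns other than the $z_w$ are nonzero and $b=\gamma a^2$ in each quadruple. By (15) and (18), $L$ preserves this set, and on it $L_c$ is a nonzero multiple of $a^{h+2}$. Remark 3.2 gives condition (i) of Lemma 3.

For (ii), write $u\to y$ if $L_u$ is divisible by $y$. The arrows $x_w\to x_{w''}$ of type (12) increase $w$, so they lead to an unknown of type (13). From there we have
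$$x_w\to s\to c\to a,\qquad\text{and also}\qquad b\to a,\quad a\to a,\quad a\to x_1.$$
Because of the loop at $a$, every unknown other than the $z_w$ has a path to $x_1$ of every sufficiently large length $m$. The corresponding component of $L^m$ is then divisible by $x_1$, and the $z_w$-components are zero. Lemma 3 shows that $G$ has exact order $p$. □

**Remark 3.3.** If the rules have precision at least $2d-3$, Theorem 3.1 shows that the thresholds $d$ and $2d-1$ cannot be lowered. In particular, for any distinct rules of precision at least one, the closure of the set of attainable tuples $(p_0,\dots,p_r)$ is exactly $[2,\infty)\times[3,\infty)^r$. Every ranking of the $r+1$ methods occurs.

For the methods of [10] we can include the boundary values.

**Theorem 3.3.** *Let $p_0,p_1,p_2$ be Perron numbers.*

(a) *They are the exact orders of NM, CT1 and CT2 at a simple root of some analytic system if and only if*
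$$p_0\ge2\quad\text{and}\quad\big(\,p_1=p_2=3\ \text{ or }\ p_1,p_2>3\,\big).$$

(b) *They are the exact orders at a simple root satisfying (2) if and only if $p_0\ge3$ and $p_1,p_2\ge5$.*

*In both cases the system can be chosen polynomial.*

*Proof.* Theorem 3.1 with $d=2$ and $d=3$ gives the lower bounds. Since $\mu_3(Q_C)=\mu_3(Q_O)=0$, the two variants have the same cubic part $\frac12(P^{[2]})'P^{[2]}$. By Lemma 4, $p_1=3$ if and only if $p_2=3$.

For sufficiency we use Lemma 7, with $Q_1=Q_C$, $Q_2=Q_O$ and $\mathcal Q=\{Q_N,Q_1,Q_2\}$. We take $d=2$ in (a) and $d=3$ in (b). The proof of Theorem 3.2 gives a block for every order strictly above its lower bound. Four boundary blocks remain. In each, Lemma 4 gives the exact order once the leading form is shown not to be nilpotent. By (7), Lemma 5 is available with $\kappa=5$.

*Case 1. A $(\{Q_N\},2)$-block.* With $j=1,2$, take
$$P^0_{x_\pm}=x_\pm\big(\pm y+\tfrac34y^2\big),\qquad P^0_{z_j}=x_+x_-,\qquad P^0_{s_j}=z_j^2,\qquad P_y^0=s_1s_2.$$
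Newton's equation for $x_\pm$ gives
$$N_{x_\pm}=x_\pm\,\frac{\pm1+\frac32y}{1\pm y+\frac34y^2}\,(y-N_y)=x_\pm\big(\pm(y-N_y)+\tfrac12y^2\big)+O_4.$$
For either variant, (9) gives $G_{x_\pm}=\frac12x_\pm(y^2\pm N_y)+O_4$. Hence, by (5) and (8),
$$2G_{z_j}=(x_+N_{x_-}+x_-N_{x_+})-(x_+G_{x_-}+x_-G_{x_+})+O_5=O_5,$$
since both brackets equal $x_+x_-y^2+O_5$.

By Lemma 5 we can arrange that $(G_{Q_j})_{z_j}=0$ for $j=1,2$, with $P_{z_1},P_{z_2}\in(x_+)$. Under $Q_j$, the unknown $z_j$ is null. Lemma 6 then shows successively that $s_j$, $y$, $x_\pm$, both $z_i$ and both $s_i$ are strongly null. So both variants are nilpotent.

Each component of $N^{[2]}=P^{[2]}$ is a nonzero monomial, so $N^{[2]}$ is not nilpotent.

*Case 2. A $(\{Q_1,Q_2\},3)$-block.* Let
$$q(X)=(x_2x_4-x_3^2,\ x_1^2,\ x_1x_2,\ x_2^2),\qquad F=\sum_{m\ge0}\frac{\mathcal D^mX}{m!},\qquad \mathcal D=\sum_iq_i\frac{\partial}{\partial x_i}. \tag{20}$$
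The term $\mathcal D^mX$ is homogeneous of degree $m+1$, so Euler's identity gives $F'(X)(X-q(X))=F(X)$. Thus $N=q$. The first component of $q^2$ vanishes, the first three components of $q^3$ vanish, and $q^4=0$.

Both variants have the cubic part $L=\frac12q'q$, and
$$L(a,0,c,0)=(0,-ac^2,\tfrac12a^3,0),\qquad L(0,b,c,0)=(\tfrac12b^3,0,-\tfrac12bc^2,0).$$
The orbit of $(1,0,1,0)$ therefore never reaches zero, and $L$ is not nilpotent.

*Case 3. A $(\{Q_N\},3)$-block which is $O_3$.* With $j=1,2$, take
$$P^0_x=xs_1s_2,\qquad P^0_{z_j}=x^3,\qquad P^0_{s_j}=z_j^3.$$
Both variants are $O_5$ by (9). Lemma 5 lets us arrange $(G_{Q_j})_{z_j}=0$, with $P_{z_j}\in(x)$. Under $Q_j$, Lemma 6 makes $s_j$, then $x$, and then all other unknowns strongly null. Each component of $N^{[3]}=2P^{[3]}$ is a nonzero monomial, so $N^{[3]}$ is not nilpotent.

*Case 4. A $(\{Q\},5)$-block which is $O_3$, where $\{Q,Q'\}=\{Q_C,Q_O\}$.* Use seven unknowns $x,z,y,a,b,c,s$. Put
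$$P^0_x=x^3bs,\qquad P^0_c=x^2z,\qquad P_s^0=c^5.$$
For $Q'$ prescribe $T_c=0$. For $Q_N$ prescribe
$$T_z=x^3,\qquad T_y=x^2z,\qquad T_a=xz^2,\qquad T_b=(y^2-za)x^3,$$
starting from $P_u^0=T_u/2$ for $u=z,y,a$ and $P_b^0=T_b/4$. All discrepancies are $O_5$. So Lemma 5 applies, and it gives $P_u\in(x)$ for every $u\ne s$.

Under $Q_N$ we have $y^2=za$ after every step, so $b$ is strongly null. Under $Q'$, $c$ is null, so $s$ is strongly null. In both cases Lemma 6 makes $x$, and then every unknown, strongly null.

Put $E=(P^{[3]})'P^{[3]}$. Its only nonzero components are $E_y=x^5/4$, $E_a=x^4z/2$ and $E_c=x^5/2$. Let $\mu=\mu_5(Q)$ and $\mu'=\mu_5(Q')$. By (5), $N^{[5]}=4P^{[5]}-2E$, so $P_u^{[5]}=E_u/2$ for $u=z,y,a$, and $P_b^{[5]}=T_b/4$. By (9), $\mu'P_c^{[5]}+\frac23E_c=0$.

The quintic part of $G_Q$ is $L=\mu P^{[5]}+\frac23E$. It preserves the subspace $z=a=0$, and there
$$L_x=\mu x^3bs,\quad L_y=\Big(\frac\mu8+\frac16\Big)x^5,\quad L_b=\frac\mu4y^2x^3,\quad L_c=\frac13\Big(1-\frac\mu{\mu'}\Big)x^5,\quad L_s=\mu c^5.$$
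All five coefficients are nonzero by (7), so $L$ is not nilpotent. □

## 4. Examples

The orders in this section are proved; they are not numerical estimates.

**Example 4.1 [3,10].** Take the system
$$x_2x_3+x_4(x_2+x_3)=0,\qquad x_1x_3+x_4(x_1+x_3)=0,$$
$$x_1x_2+x_4(x_1+x_2)=0,\qquad x_1x_2+x_1x_3+x_2x_3=1,$$
with the simple root $\alpha=(1,1,1,-\frac12)/\sqrt3$. For both variants, [10] reports the computational order $3.3$.

The left sides form a homogeneous quadratic map $H$, and $F'(\alpha)\alpha=2H(\alpha)$. Hence $P^{[2]}=F'(\alpha)^{-1}H$ fixes the point $2\alpha$. By Euler's identity, so does $\frac12(P^{[2]})'P^{[2]}$. By Lemma 4, the exact orders are $2,3,3$.

**Example 4.2.** A value close to $3.3$ can nevertheless be the exact order. Take the root $0$ of
$$x+yz=0,\qquad y+xyz=0,\qquad z+x^2=0.$$
Let $p=(3+\sqrt{13})/2$, and give $x,y,z$ the weights $1,p-2,1$. By Lemma 2(b), the leading terms of $N$ are $yz$, $2xyz$ and $x^2$, of weights $p-1$, $p$ and $2$. For both variants, (6) and (8) then give (10) with
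$$L=\big(\tfrac12x^2y,\ \tfrac13x^3y,\ xyz\big).$$
Lemma 3, with Remark 3.2 and $m=1$, gives the exact order $p$.

For Newton's method, use $p_0=(1+\sqrt{13})/2$ and the weights $p_0/2$, $(1+p_0)/2$, $1$. Now $L=(yz,2xyz,x^2)$, and every component of $L^2$ is divisible by $z$. The exact order is $p_0$.

**Example 4.3.** In (20), the absolute values of the coefficients of each component of $\mathcal D^mX$ sum to at most $2^mm!$. So $F$ is analytic for $\|X\|<\frac12$. On this system in four unknowns, Newton's method reaches the root exactly in at most four steps from every nearby point. Both Simpson variants have exact order three, so they almost never reach it in finitely many steps.

**Table 4.1.** Exact orders.

| Example | $n$ | NM | CT1 | CT2 |
|---|---|---|---|---|
| 4.1 | 4 | 2 | 3 | 3 |
| 4.2 | 3 | 2.3027… | 3.3027… | 3.3027… |
| 4.3 | 4 | terminates within four steps | 3 | 3 |

**Remark 4.1.** Unbounded gaps already occur in fixed dimension. Truncating (20) gives polynomial systems in four unknowns on which both variants have exact order three and Newton's method is faster than any given order. Truncating Case 4 gives polynomial systems in seven unknowns, satisfying (2), on which either chosen variant has exact order five and the other two methods are faster than any given order.

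## 5. Conclusion

Over systems of arbitrary size, the cubic convergence theorem of [10] and its fifth-order counterpart under (2) cannot be strengthened to a comparison of the methods. Among Perron numbers, the only further restriction is that the two Simpson variants are exactly cubic together. For any finite family of distinct rules of precision at least one, all Perron orders strictly above two for Newton's method and above three for the variants occur independently. We have not treated the boundary values for general rules, orders that are not Perron numbers, or the least number of unknowns required.
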